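\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\epsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title[A short proof for Gaussian copula classification]{A short proof of the excess risk bound for semiparametric Gaussian copula classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of the excess risk bound of Zhao and Wegkamp for classifying two high-dimensional distributions that share a Gaussian copula. We measure the error of each marginal estimate relative to the larger of its target and a floor. Bernstein's inequality then supplies one event on which the rest of the analysis is deterministic. The proof needs no empirical process inequality, no probability calculation for the individual screening tests, and no imported theorem on precision matrices. It recovers the bound under the original assumptions, with the original exceptional set and with explicit constants.
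\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Let $(X,Y)$ take values in $\RR^d\times\{0,1\}$, with the two labels equally likely. Given $Y=y$, the coordinate $X_i$ has distribution function $F_{i|y}$ and density $f_{i|y}$, and $X$ has a Gaussian copula whose correlation matrix $\Sigma$ does not depend on $y$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and put
\[
\Omega=\Sigma^{-1},\qquad B=\Omega-I_d,\qquad \alpha_{i|y}=\Phi^{-1}\circ F_{i|y},\qquad \alpha_y(x)=(\alpha_{i|y}(x_i))_{i\le d}.
\]
The density of class $y$ is the copula density times the marginal densities,
\[
f^y(x)=(\det\Sigma)^{-1/2}\exp\left(-\tfrac12\alpha_y(x)^TB\alpha_y(x)\right)\prod_{i=1}^d f_{i|y}(x_i).
\]
Set $\Delta\alpha=\alpha_0-\alpha_1$, $\beta^*=B\Delta\alpha$ and $\Delta\log f_i=\log(f_{i|0}/f_{i|1})$. Wherever its terms are finite,
\begin{equation}\label{eq:Lambda}
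\Lambda(x):=\log\frac{f^0(x)}{f^1(x)}=-\frac12(\alpha_0(x)+\alpha_1(x))^T\beta^*(x)+\sum_{i=1}^d\Delta\log f_i(x_i).
\end{equation}
The Bayes rule is $\delta^*=\ind\{\Lambda\le0\}$. Following \cite{ZW}, we call the inner product in \eqref{eq:Lambda} the copula part and the sum the naive Bayes part.

Lin and Jeon \cite{LJ} treated the case in which one monotone transformation makes both classes Gaussian. Sparse versions of that model appear in \cite{HZL,MZ}, and related models in \cite{CZ,CNG}. Zhao and Wegkamp \cite{ZW} allowed each class its own transformation. They estimated both parts of \eqref{eq:Lambda} with the help of screening tests, and their main result \cite[Theorem~2.12]{ZW} bounds the excess risk of the resulting rule. We reprove that theorem. Theirs is the only earlier proof that we know of.

\subsection{Limitation of the existing proof}
The argument in \cite{ZW} computes a probability for each stage of the construction. The estimate of $\alpha_{i|y}$ is controlled through a weighted uniform inequality for the empirical process \cite{SW}. The screening tests are then analyzed in four theorems, according to whether distribution functions or densities are compared and whether the classes agree at the coordinate. Where they agree, small and large values require separate concentration bounds. The estimate of $\Omega$ rests on the proof of \cite[Theorem~IV.5]{ZL}, which is not reproduced.

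\subsection{Proposed approach}
For a target $p\ge0$, a tolerance $\theta>0$ and a floor $b>0$, we say that an estimate $\wh p$ is \emph{$(\theta,b)$-accurate} if
\begin{equation}\label{eq:accurate}
|\wh p-p|<\theta\,(p\vee b).
\end{equation}
One form of Bernstein's inequality gives \eqref{eq:accurate} for distribution functions, survival functions and densities, whatever the size of $p$. Below the floor, \eqref{eq:accurate} makes $\wh p$ small. Above the floor, it makes $\log\wh p$ close to $\log p$. The screening tests examine only sizes and log ratios, so they need no further probability calculation. Neither does the estimate of $\alpha_{i|y}$, because $\Phi^{-1}(u)$ is Lipschitz in the pair $(\log u,\log(1-u))$.

The simplification comes from this reduction, and the individual tools are classical. Relative deviation bounds have a long history; see \cite{Portier} for references and for recent uniform versions. From \cite{ZW} we retain the decomposition \eqref{eq:Lambda}, the bias and variance calculations for the kernel estimator, the bound on the derivative of $\Phi^{-1}$, and the expansion of the copula part. We also retain their passage from a pointwise error to the excess risk, which follows \cite{AT}. For the precision matrix we write out the standard cone argument for the Dantzig selector \cite{CT,BRT}, applied to the program of \cite{ZL}.

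\subsection{Outline of the paper}
Section~\ref{sec:rule} defines the rule and states the theorem. Section~\ref{sec:study} divides the error analysis into one probability bound and two deterministic bounds. Sections~\ref{sec:proofs2} and~\ref{sec:proofs3} contain the proofs. Appendix~\ref{sec:appendix} shows that one of the conditions defining the exceptional set can be dropped.

\subsection{Conventions and notations}
The training data are independent draws $X^{y,1},\dots,X^{y,n}$ from each class $y$, independent of $(X,Y)$. We write $\vee$ and $\wedge$ for maximum and minimum. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{\max}$ is the largest absolute entry.

Fix $0<\gamma<2$. Suppressing the dependence on $n$, we put
\begin{gather*}
q=n^{-\gamma/2},\qquad a=\sqrt{\gamma\log n},\qquad r=n^{-(1/2-\gamma/4)}\log^{3/4}n,\\
g(n,\gamma)=\frac{\phi(a)}{2a}=\frac{n^{-\gamma/2}}{2\sqrt{2\pi\gamma\log n}},\qquad g=g(2n,\gamma),\qquad
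\lambda=2\sqrt{\frac{\log(2d^2/q)}{n}},\\
\bar\delta_k=\sqrt{\frac{3\log(k/q)}{ng}}\quad(k=1,d),\qquad
\eps=C_\gamma r,\qquad C_\gamma=(6\pi\sqrt{2\pi})^{1/2}\gamma^{3/4}<12.
\end{gather*}
In \cite{ZW}, the numbers $a,\lambda,\bar\delta_k,\eps$ are called $a_n,\lambda_n,\bar\delta_{n,k,\gamma},\eps_n$. For $\theta,u,v\in(0,1)$, let
\[
\psi(\theta)=\log\frac{1+\theta}{1-\theta},\qquad
\rho(u,v)=\left|\log\frac uv\right|\vee\left|\log\frac{1-u}{1-v}\right|.
\]
Note that $\psi(\theta)\le2\theta/(1-\theta)$.

\section{Construction and performance of the empirical decision rule}\label{sec:rule}

All the definitions in this section are those of \cite{ZW}, in condensed notation. The discussion after Theorem~\ref{thm:main} records how we read them.

\subsection{Sparsity in the problem}
For $x\in\RR^d$, let
\begin{gather*}
S''_x=\{i:F_{i|0}(x_i)\ne F_{i|1}(x_i)\},\qquad S^f_x=\{i:f_{i|0}(x_i)\ne f_{i|1}(x_i)\},\\
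S'_x=\{i:B_{ij}\ne0\text{ for some }j\in S''_x\},
\end{gather*}
with cardinalities $s''_x$, $s^f_x$ and $s'_x$. Thus $\Delta\alpha(x)$ vanishes outside $S''_x$, and $\beta^*(x)$ vanishes outside $S'_x$. We also write $T_x=S'_x\cup S''_x$.

\subsection{Estimation of the copula part}
Let $\wh F_{i|y}$ be the empirical distribution function of $X^{y,1}_i,\dots,X^{y,n}_i$, and let $\wh\alpha_{i|y}=\Phi^{-1}\circ\wh F_{i|y}$. With all functions evaluated at $x_i$, consider the tests
\begin{gather}
\tfrac12(\wh F_{i|0}+\wh F_{i|1})\notin(4g,1-4g),\label{eq:F1}\\
\rho(\wh F_{i|0},\wh F_{i|1})\le\psi(\bar\delta_d).\label{eq:F2}
\end{gather}
The estimate $\wt\Delta\alpha_i$ is zero if either holds, and is $\wh\alpha_{i|0}-\wh\alpha_{i|1}$ otherwise.

The matrix $\Sigma$ is estimated through Kendall's tau:
\[
\wh\tau^y_{k\ell}=\binom n2^{-1}\sum_{j<j'}\sgn\big((X^{y,j}_k-X^{y,j'}_k)(X^{y,j}_\ell-X^{y,j'}_\ell)\big),\qquad
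\wh\Sigma_{k\ell}=\frac12\sum_{y=0}^1\sin\Big(\frac\pi2\wh\tau^y_{k\ell}\Big).
\]
Fix a numerical constant $c\in(0,1)$. For each standard basis vector $e_k$, let $(\wh\omega_k,\wh t_k)$ solve the program of Zhao and Liu \cite{ZL} (see also \cite[display~(3)]{LKL}):
\begin{equation}\label{eq:program}
\text{minimize }\|\omega\|_{\ell_1}+ct\quad\text{subject to}\quad
\|\wh\Sigma\omega-e_k\|_{\ell_\infty}\le\lambda t,\quad\|\omega\|_{\ell_1}\le t.
\end{equation}
Let $\wh\Omega'$ have rows $\wh\omega_k^T$, and let $\wh\Omega$ be a symmetric matrix nearest to $\wh\Omega'$ in $\|\cdot\|_\infty$. Choose a threshold
\[
\tau_n\ge J_2\kappa Ms\lambda,\qquad J_2=16/c,
\]
with $\kappa,M,s$ as in Assumption~\ref{ass:Omega} below. Form $\wt B$ from $\wh\Omega-I_d$ by keeping the off-diagonal entries of absolute value above $\tau_n$ and the diagonal entries above $\tau_n$, and setting the others to zero. Finally, put $\wh\beta=\wt B\,\wt\Delta\alpha$.

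\subsection{Estimation of the naive Bayes part}\label{sec:kde}
Let
\[
\wh f_{i|y}(t)=\frac1{nh_i}\sum_{j=1}^nK_i\Big(\frac{X^{y,j}_i-t}{h_i}\Big).
\]
Given a floor $b_i$, called $\underline{f_{n,i}}$ in \cite{ZW}, consider at $x_i$ the tests
\begin{gather}
\tfrac12(\wh f_{i|0}+\wh f_{i|1})\le3b_i,\label{eq:f1}\\
|\log(\wh f_{i|0}/\wh f_{i|1})|\le\tilde\delta:=2\eps/(1-\eps).\label{eq:f2}
\end{gather}
The estimate $\wt\Delta\log f_i$ is zero if either holds, and is $\log(\wh f_{i|0}/\wh f_{i|1})$ otherwise.

The kernels are taken from a sequence $K^{(l)}$ of kernels of order $l$ supported on $[-1,1]$, with $\|K^{(l)}\|_{L^\infty}\le C_Kl^{3/2}$ and $\|K^{(l)}\|_{L^2}^2\le l$ for $l\ge1$. Put
\[
V_i=(3\eps\|K_i\|_{L^\infty})\vee\|K_i\|_{L^2}^2 .
\]
Each coordinate is assumed to be of one of the following two types. The constant $C_d$ is that of Assumption~\ref{ass:growth}.

\smallskip
\emph{H\"older densities.} Let $\nu_i>0$, and let $l_i$ be the largest integer less than $\nu_i$. For both $y$, the $l_i$th derivative of $f_{i|y}$ is H\"older with exponent $\nu_i-l_i$ and constant $L_i$. With $2^+$ a fixed number greater than $2$, take $K_i=K^{(l_i)}$ and
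\[
D_i=\Big(\frac{l_i!}{2\cdot2^+L_i\|K_i\|_{L^\infty}}\Big)^{1/\nu_i},\qquad
b_i=\Big(\frac{R_iV_i\log n}{D_i\,n\,r^{2+1/\nu_i}}\Big)^{\nu_i/(\nu_i+1)},\qquad
h_i=D_i(\eps b_i)^{1/\nu_i},
\]
where $R_i\ge24(C_d+1)C_\gamma^{-2-1/\nu_i}$ is a constant.

\smallskip
\emph{Super-smooth densities.} There are constants $c_l\to0$ such that, for both $y$ and all $l\ge1$ and $h>0$, the estimator of $f_{i|y}$ with kernel $K^{(l)}$ and bandwidth $h$ has absolute bias at most $c_lh^l$ everywhere. Take $K_i=K^{(\lceil\log n\rceil)}$ and
\[
h_i=H_i/\sqrt{\log n},\qquad b_i=R_iH_i^{-1}q\log n,
\]
where $0<H_i\le(\log2)/\sqrt\gamma$ and $R_i\ge48(C_d+1)C_\gamma^{-2}$ are constants.

\subsection{Performance of the rule, and discussion}
The empirical rule is $\wh\delta_n=\ind\{\wh\Lambda\le0\}$, where
\begin{equation}\label{eq:Lambdahat}
\wh\Lambda(x)=-\frac12\sum_{i:\,\wh\beta_i(x)\ne0}\big(\wh\alpha_{i|0}(x_i)+\wh\alpha_{i|1}(x_i)\big)\wh\beta_i(x)+\sum_{i=1}^d\wt\Delta\log f_i(x_i).
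\end{equation}
If $\wh\Lambda(x)$ is undefined, for instance because it involves the logarithm of a negative kernel estimate, the rule may return either label.

\subsubsection{Collection of assumptions}

\begin{assumption}\label{ass:Omega}
The matrix $\Omega$ is positive definite, its eigenvalues are at most $\kappa$, each of its rows has at most $s$ nonzero entries, and $\|\Omega\|_\infty\le M$. Every nonzero entry of $B$ exceeds $2\tau_n$ in absolute value.
\end{assumption}

\begin{assumption}\label{ass:growth}
For a constant $C_d$ we have $d\le n^{C_d}$. Moreover, $\kappa s\lambda\sqrt{\log n}=o(\eps)$.
\end{assumption}

\begin{assumption}\label{ass:margin}
For some $C_0>0$ and $\alpha\ge0$, and all $t>0$, we have $\PP(0<|\Lambda(X)|\le t)\le C_0t^\alpha$.
\end{assumption}

\begin{assumption}\label{ass:bounded}
The bounds $s'_x\le s'$, $s''_x\le s''$, $s^f_x\le s^f$ and $\|\beta^*(x)\|_{\ell_1}\le C_{\beta^*}$ hold at every $x$.
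\end{assumption}

Let $A$ be the set of $x\in\RR^d$ that satisfy the following conditions for both $y$. It is the set $A_{n,d,\gamma}$ of \cite{ZW}.
\begin{itemize}
\item[(A1)] $8g\le F_{i|y}(x_i)\le1-8g$ for $i\in S''_x$.
\item[(A2)] $\rho(F_{i|0}(x_i),F_{i|1}(x_i))>\psi(\bar\delta_d)+\psi(\bar\delta_1)$ for $i\in S''_x$.
\item[(A3)] $|\alpha_{i|y}(x_i)|\le a$ for $i\in S'_x$.
\item[(A4)] $f_{i|y}(x_i)\ge3b_i/(1-\eps)$ for $i\in S^f_x$.
\item[(A5)] $\sup_{|t-x_i|\le h_i}f_{i|y}(t)\le2(f_{i|y}(x_i)\vee b_i)$ for all $i$.
\end{itemize}

Throughout, ``$n$ large'' refers to a threshold that does not depend on $x$. It depends on $\gamma$, $c$, $C_d$, $C_K$, the rate in Assumption~\ref{ass:growth}, and a bound on the constants $c_l$. As is implicit in \cite{ZW}, that bound is common to the super-smooth coordinates.

\subsubsection{Bound on the excess risk}
For any $J_0\ge132$, define
\[
\Delta(x)=J_0\big[\|\beta^*(x)\|_{\ell_1}+s'_xM\sqrt{\log n}+s^f_x\big]\,r,
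\]
with $\Delta(x)=\infty$ if $\beta^*(x)$ is not a finite vector. Write $\mathcal E=\PP(\wh\delta_n(X)\ne Y)-\PP(\delta^*(X)\ne Y)$ for the excess risk.

\begin{theorem}[Zhao and Wegkamp]\label{thm:main}
Under Assumptions~\ref{ass:Omega} and~\ref{ass:growth}, for $n$ large,
\begin{equation}\label{eq:main1}
\mathcal E\le\PP(X\notin A)+\EE[6s'_X+9s''_X+11]\,n^{-\gamma/2}+\tfrac12\EE\big[\Delta(X)\ind\{|\Lambda(X)|\le\Delta(X)\}\big].
\end{equation}
If Assumptions~\ref{ass:margin} and~\ref{ass:bounded} also hold, then
\begin{align}
\mathcal E\le{}&\PP(X\notin A)+(6s'+9s''+11)\,n^{-\gamma/2}\notag\\
&+\frac{C_0}2\Big\{J_0\big[C_{\beta^*}+s'M\sqrt{\log n}+s^f\big]\,n^{-(1/2-\gamma/4)}\log^{3/4}n\Big\}^{\alpha+1}.\label{eq:main2}
\end{align}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proofs2}, where $6s'_X+9s''_X+11$ is improved to $4|T_X|+9$.
\end{proof}

Three comments relate this statement to the printed one. First, we have corrected two misprints. In \cite{ZW}, the display corresponding to \eqref{eq:Lambdahat} omits the factor $-1/2$, and the label $1$ is assigned to nonnegative values of the estimate. Both corrections are forced by \eqref{eq:Lambda}. Second, we arrange the solutions of \eqref{eq:program} as rows, so that the norm $\|\cdot\|_\infty$ prescribed in \cite{ZW} for the symmetrization measures their $\ell_1$ errors. Third, the constants $J_0$, $J_2$ and $R_i$ are left unspecified in \cite{ZW}. The values given above depend only on the parameters permitted there.

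\section{Detailed study of the estimation error}\label{sec:study}

In this section and in Section~\ref{sec:proofs3}, Assumptions~\ref{ass:Omega} and~\ref{ass:growth} are in force and $n$ is large. In particular $a\ge1$ and $\eps\vee\bar\delta_d\le1/8$. Call $x$ \emph{regular} if $0<F_{i|y}(x_i)<1$ and $f_{i|y}(x_i)>0$ for all $i$ and $y$. We fix a regular $x\in A$ and omit the arguments $x$ and $x_i$.

\subsection{A single event}
Put $\theta_i=\bar\delta_1$ for $i\in T_x$ and $\theta_i=\bar\delta_d$ otherwise. Let $E_x$ be the event that, for all $i$ and $y$,
\begin{itemize}
\item[(E1)] $\wh F_{i|y}$ and $1-\wh F_{i|y}$ are $(\theta_i,g)$-accurate for $F_{i|y}$ and $1-F_{i|y}$;
\item[(E2)] $\wh f_{i|y}$ is $(\eps,b_i)$-accurate for $f_{i|y}$;
\item[(E3)] $\|\wh\Sigma-\Sigma\|_{\max}\le\lambda$.
\end{itemize}

\begin{proposition}\label{prop:event}
$\PP(E_x^c)\le(4|T_x|+9)q$.
\end{proposition}

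\begin{proof}
See Section~\ref{sec:proof_event}.
\end{proof}

The remaining statements are deterministic. The next lemma decides all four screening tests, and the one after it controls $\wh\alpha_{i|y}$.

\begin{lemma}\label{lem:screen}
Let $\theta<1$, and let $\wh p_0,\wh p_1$ be $(\theta,b)$-accurate for $p_0,p_1\ge0$.
\begin{itemize}
\item[(a)] If $p_0\wedge p_1\ge b$, then $\wh p_y>(1-\theta)p_y$ for both $y$, and $|\log(\wh p_0/\wh p_1)-\log(p_0/p_1)|\le\psi(\theta)$.
\item[(b)] If $p_0=p_1$, then either $\wh p_0\vee\wh p_1<2b$, or both estimates are positive and $|\log(\wh p_0/\wh p_1)|\le\psi(\theta)$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a), both ratios $\wh p_y/p_y$ lie in $(1-\theta,1+\theta)$. In (b), either (a) applies, or $p_y<b$ and so $\wh p_y<(1+\theta)b$.
\end{proof}

\begin{lemma}\label{lem:quantile}
For all $u,v\in(0,1)$, we have $|\Phi^{-1}(u)-\Phi^{-1}(v)|\le\sqrt{2\pi}\,\rho(u,v)$.
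\end{lemma}

\begin{proof}
The function $G=\phi\circ\Phi^{-1}$ is concave, since $G'=-\Phi^{-1}$. It vanishes at $0$ and $1$, and $G(1/2)=1/\sqrt{2\pi}$. Hence $G(w)\ge\sqrt{2/\pi}\,(w\wedge(1-w))$, and
\[
(\Phi^{-1})'(w)=\frac1{G(w)}\le\sqrt{\frac\pi2}\Big(\frac1w+\frac1{1-w}\Big).
\]
Integrate between $u$ and $v$.
\end{proof}

\subsection{The copula part}

\begin{proposition}\label{prop:copula}
On $E_x$, the vector $\wh\beta$ vanishes outside $S'_x$, and
\[
\Big|\sum_{i\in S'_x}(\wh\alpha_{i|0}+\wh\alpha_{i|1})\wh\beta_i-(\alpha_0+\alpha_1)^T\beta^*\Big|\le\big(6\|\beta^*\|_{\ell_1}+21s'_xM\sqrt{\log n}\big)\eps .
\]
\end{proposition}

\begin{proof}
See Section~\ref{sec:proof_copula}.
\end{proof}

\subsection{The naive Bayes part}

\begin{proposition}\label{prop:bayes}
On $E_x$, we have $\sum_{i=1}^d|\wt\Delta\log f_i-\Delta\log f_i|\le5s^f_x\eps$.
\end{proposition}

\begin{proof}
See Section~\ref{sec:proof_bayes}.
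\end{proof}

\section{Proofs for Section~\ref{sec:rule}}\label{sec:proofs2}

\subsection{Proof of Theorem~\ref{thm:main}}
Almost surely, $X$ satisfies the regularity conditions for its own class. If $X\in A$, it satisfies them for the other class too, because (A1) and (A4) apply wherever the classes differ. So we may ignore the irregular points of $A$.

For regular $x\in A$, Propositions~\ref{prop:copula} and~\ref{prop:bayes} and the bound $\eps\le12r$ give, on $E_x$,
\[
|\wh\Lambda(x)-\Lambda(x)|\le11\big[\|\beta^*(x)\|_{\ell_1}+s'_xM\sqrt{\log n}+s^f_x\big]\eps\le\Delta(x).
\]
On this event, $\wh\delta_n(x)\ne\delta^*(x)$ therefore implies $|\Lambda(x)|\le\Delta(x)$.

Let $\eta(x)=\PP(Y=1\mid X=x)=1/(1+e^{\Lambda(x)})$. By \cite[Theorem~2.2]{DGL},
\[
\mathcal E=\EE\big[|2\eta(X)-1|\,\ind\{\wh\delta_n(X)\ne\delta^*(X)\}\big].
\]
Here $|2\eta-1|=\tanh(|\Lambda|/2)\le1\wedge(|\Lambda|/2)$. Condition on $X=x$. Use the bound $1$ if $x\notin A$ or if $E_x$ fails, and the bound $|\Lambda(x)|/2$ otherwise. Proposition~\ref{prop:event} yields
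\begin{equation}\label{eq:sharp}
\mathcal E\le\PP(X\notin A)+\EE[4|T_X|+9]\,q+\tfrac12\EE\big[|\Lambda(X)|\,\ind\{0<|\Lambda(X)|\le\Delta(X)\}\big].
\end{equation}
Since $|T_x|\le s'_x+s''_x$, this proves \eqref{eq:main1}. Under Assumption~\ref{ass:bounded}, $\Delta(X)$ is at most the number $\bar\Delta$ in braces in \eqref{eq:main2}. Assumption~\ref{ass:margin} then bounds the last expectation in \eqref{eq:sharp} by $C_0\bar\Delta^{\alpha+1}$, which proves \eqref{eq:main2}.\qed

\section{Proofs for Section~\ref{sec:study}}\label{sec:proofs3}

\subsection{Proof of Proposition~\ref{prop:event}}\label{sec:proof_event}
We use Bernstein's inequality in the following form (\cite[Section~5]{Hoeffding}, \cite[p.~201, Theorem~A]{Serfling}; see also \cite[Corollary~3.6]{Pitcan}). Let $U$ be a $U$-statistic of order $m$ in $n$ i.i.d.\ observations. If its kernel $W$ satisfies $\Var W\le\sigma^2$ and $|W-\EE W|\le R$, then for $t>0$,
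\begin{equation}\label{eq:bernstein}
\PP(|U-\EE U|\ge t)\le2\exp\Big(-\frac{\lfloor n/m\rfloor t^2}{2\sigma^2+2Rt/3}\Big).
\end{equation}
In particular, if $U$ is a sample mean with $\Var W\le v(p\vee b)$ and $|W-\EE W|\le v/\theta$, then
\begin{equation}\label{eq:floor}
\PP\big(|U-\EE U|\ge\theta(p\vee b)\big)\le2\exp\big(-n\theta^2b/(3v)\big).
\end{equation}

\emph{Condition (E1).} The two estimates have the same absolute error, so it suffices to treat the one with the smaller target $p$. It is a mean of Bernoulli$(p)$ variables, and \eqref{eq:floor} applies with $v=1$ and $b=g$. The failure probability is at most $2q$ for $i\in T_x$ and $2q/d$ otherwise. The sum over $i$ and $y$ is at most $(4|T_x|+4)q$.

\emph{Condition (E2).} The tuning in Section~\ref{sec:kde} ensures that
\begin{equation}\label{eq:tuning}
|\EE\wh f_{i|y}-f_{i|y}|\le\eps b_i/2,\qquad n\eps^2b_ih_i\ge24(C_d+1)V_i\log n.
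\end{equation}
Indeed, in the H\"older case Taylor's formula bounds the bias by $2L_i\|K_i\|_{L^\infty}h_i^{\nu_i}/l_i!=\eps b_i/2^+$ (see \cite[Proposition~1.2]{Tsybakov}), and $n\eps^2b_ih_i=R_iC_\gamma^{2+1/\nu_i}V_i\log n$. In the super-smooth case $h_i\le1/a$, so the bias is at most $c_{\lceil\log n\rceil}n^{-\log a}$. This decays faster than every power of $n$, whereas $\eps b_i\ge1/n$ for $n$ large. Also $n\eps^2b_ih_i=R_iC_\gamma^2\log^2n$, and $V_i\le2\log n$ for $n$ large.

Now take $W=h_i^{-1}K_i((X^{y,1}_i-x_i)/h_i)$, $v=2V_i/h_i$ and $\theta=\eps/2$. By (A5) and the definition of $V_i$,
\[
\EE W^2=\frac1{h_i}\int_{-1}^1K_i(u)^2f_{i|y}(x_i+h_iu)\,du\le v\,(f_{i|y}(x_i)\vee b_i),\qquad
|W-\EE W|\le\frac{2\|K_i\|_{L^\infty}}{h_i}\le\frac v\theta.
\]
By \eqref{eq:floor} and \eqref{eq:tuning}, the failure probability for given $i$ and $y$ is at most $2\exp(-n\eps^2b_ih_i/(24V_i))\le2q/d$. The sum is at most $4q$.

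\emph{Condition (E3).} For $m$ bivariate normal observations with correlation $\varrho$, Kendall's statistic has mean $\frac2\pi\arcsin\varrho$ and variance
\[
\frac2{m(m-1)}\Big[1-\frac4{\pi^2}\arcsin^2\varrho+2(m-2)\Big(\frac19-\frac4{\pi^2}\arcsin^2\frac\varrho2\Big)\Big]
\]
(Esscher \cite{Esscher}; see \cite[Lemma~2]{XHHZ}). The statistic depends only on ranks, so the same formulas hold under a Gaussian copula. For $m=8$ the variance is at most $1/12$.

The statistic $\wh\tau^y_{k\ell}$ is the average of Kendall's statistic over all subsamples of size $8$, so \eqref{eq:bernstein} applies with $m=8$, $\sigma^2=1/12$ and $R=2$. (The usual choice $m=2$ would require a larger constant in $\lambda$.) At $t=2\lambda/\pi$, which tends to zero, the fraction in \eqref{eq:bernstein} equals
\[
(12/\pi^2+o(1))\log(2d^2/q)\ge\log(2d^2/q).
\]
Since the sine is $1$-Lipschitz, $|\sin(\frac\pi2\wh\tau^y_{k\ell})-\Sigma_{k\ell}|\le\lambda$ except with probability at most $q/d^2$. There are fewer than $d^2$ triples $(y,k,\ell)$ with $k<\ell$, and the diagonal of $\wh\Sigma$ is almost surely exact. So (E3) fails with probability at most $q$. Adding the three bounds completes the proof.\qed

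\subsection{Proof of Proposition~\ref{prop:copula}}\label{sec:proof_copula}

\emph{Step 1: the transformations.} We have $1\le g(n,\gamma)/g\le2\sqrt2$. Together with the Mills ratio bounds $\phi(a)/(2a)\le1-\Phi(a)\le\phi(a)/a$, valid for $a\ge1$, this gives
\[
g\le1-\Phi(a)\le8g,\qquad \frac{\bar\delta_1^2}{\eps^2}=\frac{g(n,\gamma)}{2\pi g}<1.
\]
Let $i\in T_x$. By (A1) or (A3), we have both $|\alpha_{i|y}|\le a$ and $F_{i|y}\wedge(1-F_{i|y})\ge g$. So (E1) gives $\rho(\wh F_{i|y},F_{i|y})\le-\log(1-\eps)\le8\eps/7$. By Lemma~\ref{lem:quantile}, for $n$ large,
\begin{equation}\label{eq:scores}
|\wh\alpha_{i|y}-\alpha_{i|y}|\le3\eps,\qquad|\wh\alpha_{i|0}|+|\wh\alpha_{i|1}|\le2a+6\eps\le3\sqrt{\log n}\qquad(i\in T_x).
\end{equation}

\emph{Step 2: the tests.} Apply Lemma~\ref{lem:screen} to $p_y=F_{i|y}$ and to $p_y=1-F_{i|y}$. If $i\notin S''_x$, use part (b). The first alternative, for either pair, implies \eqref{eq:F1}. The second, for both pairs, implies \eqref{eq:F2}, because $\theta_i\le\bar\delta_d$. Hence $\wt\Delta\alpha_i=0$.

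If $i\in S''_x$, use part (a), with $\theta=\bar\delta_1$. Then \eqref{eq:F1} fails by (A1), and \eqref{eq:F2} fails by (A2). Hence $\wt\Delta\alpha_i=\wh\alpha_{i|0}-\wh\alpha_{i|1}$. By \eqref{eq:scores},
\begin{equation}\label{eq:dalpha}
\|\wt\Delta\alpha-\Delta\alpha\|_{\ell_\infty}\le6\eps,\qquad\|\wt\Delta\alpha\|_{\ell_\infty}\le3\sqrt{\log n}.
\end{equation}

\emph{Step 3: the precision matrix.} Let $\omega=\Omega e_k$, let $S$ be its support, and put $z=\wh\omega_k-\omega$. By (E3), the pair $(\omega,\|\omega\|_{\ell_1})$ is feasible in \eqref{eq:program}. Hence
\[
(1+c)\|\wh\omega_k\|_{\ell_1}\le\|\wh\omega_k\|_{\ell_1}+c\,\wh t_k\le(1+c)\|\omega\|_{\ell_1}\le2M.
\]
This has two consequences. First, $\|\wh\omega_k\|_{\ell_1}\le\|\omega\|_{\ell_1}$, so $\|z_{S^c}\|_{\ell_1}\le\|z_S\|_{\ell_1}$ and $\|z\|_{\ell_1}\le2\sqrt s\,\|z\|_{\ell_2}$. Second, the identity $\Sigma z=(\Sigma-\wh\Sigma)\wh\omega_k+(\wh\Sigma\wh\omega_k-e_k)$ gives $\|\Sigma z\|_{\ell_\infty}\le\lambda(\|\wh\omega_k\|_{\ell_1}+\wh t_k)\le2M\lambda/c$. The eigenvalues of $\Sigma$ are at least $1/\kappa$, so
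\[
\|z\|_{\ell_1}^2\le4s\kappa\,z^T\Sigma z\le(8/c)\,\kappa Ms\lambda\,\|z\|_{\ell_1}.
\]
Thus $\|\wh\Omega'-\Omega\|_\infty\le(8/c)\kappa Ms\lambda$. As $\Omega$ is symmetric, the symmetrization at most doubles this error, and $\|\wh\Omega-\Omega\|_\infty\le J_2\kappa Ms\lambda\le\tau_n$.

By the Cauchy--Schwarz inequality, $\Omega_{kk}=\Omega_{kk}\Sigma_{kk}\ge1$. So $B$ has a nonnegative diagonal, and $\|B\|_\infty\le M$. By Assumption~\ref{ass:Omega}, thresholding keeps exactly the entries in the support of $B$. Therefore $\|\wt B-B\|_\infty\le J_2\kappa Ms\lambda$, and, by Step~2, $\wh\beta$ vanishes outside $S'_x$.

\emph{Step 4: the product.} Write $\wh\beta-\beta^*=B(\wt\Delta\alpha-\Delta\alpha)+(\wt B-B)\wt\Delta\alpha$. By \eqref{eq:dalpha} and Assumption~\ref{ass:growth}, for $n$ large,
\[
\|\wh\beta-\beta^*\|_{\ell_\infty}\le6M\eps+3J_2\kappa Ms\lambda\sqrt{\log n}\le7M\eps.
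\]
For $i\in S'_x$, \eqref{eq:scores} now gives
\[
\big|(\wh\alpha_{i|0}+\wh\alpha_{i|1})\wh\beta_i-(\alpha_{i|0}+\alpha_{i|1})\beta^*_i\big|\le6\eps|\beta^*_i|+3\sqrt{\log n}\cdot7M\eps.
\]
Sum over $i\in S'_x$.\qed

\subsection{Proof of Proposition~\ref{prop:bayes}}\label{sec:proof_bayes}
Apply Lemma~\ref{lem:screen} to $p_y=f_{i|y}$, and recall that $\psi(\eps)\le\tilde\delta$. If $i\notin S^f_x$, part (b) shows that \eqref{eq:f1} or \eqref{eq:f2} holds, so the error is zero. If $i\in S^f_x$, part (a) and (A4) show that \eqref{eq:f1} fails and that $\log(\wh f_{i|0}/\wh f_{i|1})$ is within $\tilde\delta$ of $\Delta\log f_i$. Test \eqref{eq:f2} changes this estimate by at most $\tilde\delta$. So the error is at most $2\tilde\delta\le5\eps$.\qed

\appendix

\section{Removing the signal strength condition}\label{sec:appendix}

This appendix is not needed for Theorem~\ref{thm:main}. It shows that (A2), and the sparsity indices in the second term of \eqref{eq:main1}, can be dropped if the constant in $\Delta$ may depend on $C_d$ and $\gamma$.

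\begin{corollary}
Let $A^\circ\supset A$ be defined by (A1) and (A3)--(A5), and let $Q=2\sqrt{1+2C_d/\gamma}$. Under Assumptions~\ref{ass:Omega} and~\ref{ass:growth}, for $n$ large,
\[
\mathcal E\le\PP(X\notin A^\circ)+9n^{-\gamma/2}+\tfrac12\EE\big[|\Lambda(X)|\,\ind\{0<|\Lambda(X)|\le Q\Delta(X)\}\big].
\]
\end{corollary}

\begin{proof}
Take $\theta_i=\bar\delta_d$ for every $i$. Section~\ref{sec:proof_event} then gives $\PP(E_x^c)\le9q$, and Step~1 of Section~\ref{sec:proof_copula} gives $|\wh\alpha_{i|y}-\alpha_{i|y}|\le3\bar\delta_d$ for $i\in T_x$. Condition (A2) was used only to exclude \eqref{eq:F2} for $i\in S''_x$. If \eqref{eq:F2} does hold there, Lemma~\ref{lem:quantile} gives $|\wh\alpha_{i|0}-\wh\alpha_{i|1}|\le\sqrt{2\pi}\,\psi(\bar\delta_d)\le6\bar\delta_d$. In either case $|\wt\Delta\alpha_i-\Delta\alpha_i|\le12\bar\delta_d$. Since $2\bar\delta_d\le Q\bar\delta_1\le Q\eps$, the bounds \eqref{eq:scores} and \eqref{eq:dalpha} hold with $Q\eps$ in place of $\eps$. The rest of the proof of \eqref{eq:sharp} goes through with $Q\Delta$ in place of $\Delta$.
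\end{proof}

\end{document}
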